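# Learning Smooth Drifts under Fractional White Noises: Minimax Rates from Discretely Sampled Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural stochastic differential equations can be driven by a noise whose roughness, the Hurst function, changes over time and is learned together with the drift. This paper determines how much data the drift requires. We consider additive multifractional noise with any smooth Hurst function in $(0,1)$, a sufficiently smooth periodic drift, and $N$ independent paths with uniform starting points, each sampled at step $1/n$. We find the minimax rate up to constants, simultaneously for all $n$ above a fixed constant. Below a critical sampling frequency, the gradient part and the divergence-free part of the drift have different rates. For a constant Hurst exponent $H$ and fixed $n$, they are ill-posed inverse problems of degrees $1/H-1$ and $1/H$. For a varying Hurst function and fixed $n$, only its values at the observation times enter the exponents. The same rates are attainable when the Hurst function is an unknown member of a smooth, identifiable parametric family.

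## 1 Introduction

Stochastic differential equations (SDEs) separate a dynamical system into a drift and a noise. Neural SDEs [17] learn this separation from time series, usually with Brownian noise. Tong, Nguyen-Tang, Tran and Choi [24] replace it by multifractional Brownian motion and train a Hurst function $h(t;\theta)$ along with the coefficients, so that the coefficients adapt to the learned noise.

This raises a statistical question. How accurately can the drift be recovered, and how does the answer depend on the Hurst function? Real data are sampled at discrete times. Between two observations, a rough path sweeps through many oscillations of the drift and averages them out. The sampled process is not Markov, its likelihood is not explicit, and its law depends nonlinearly on the drift. Estimators built on an Euler step are biased unless the step tends to zero.

We answer the question for additive noise, a smooth Hurst function, and a sufficiently smooth periodic drift observed along independent paths. There are three contributions. First, we give matching upper and lower bounds, uniformly from a fixed small sampling step to arbitrarily dense sampling. Second, we show that sparse sampling splits the drift along its Helmholtz decomposition, with the divergence-free part strictly harder to learn. Finally, we show that learning an identifiable finite-dimensional Hurst parameter does not change the rates.

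## 2 Related work

**Drift estimation with Brownian noise** Estimation from independent, continuously or densely observed paths is studied in [5, 7, 13]. Hoffmann and Ray [12] treat multidimensional high-frequency data. Gobet, Hoffmann and Reiß [8] showed that a fixed sampling step makes the estimation of a scalar diffusion an ill-posed problem, and found its minimax rates. Nickl [18] treats multidimensional reversible diffusions at a fixed step. These fixed-step results use the spectrum of a self-adjoint Markov operator, which is not available here. A transition between sampling regimes appears in invariant density estimation [2]. We are not aware of earlier minimax rates for divergence-free drifts at a fixed step, even for Brownian noise.

**Inference with fractional noise** A recent survey is [1]. Nonparametric estimators for constant $H>1/2$ are analyzed in [6, 23]. Minimum distance estimators for finite-dimensional parameters and discrete data are developed in [10, 20], and [10] includes the Hurst exponent. These works do not give minimax rates for the present problem.

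**Tools** The smoothing of a function by averaging along fractional paths is central to [4]. Girsanov theorems for fractional and multifractional noise appear in [9, 19]. We also use variable-order symbols [26] and the idea of local nondeterminism [21]. Our estimator is a minimum distance estimator of the kind studied in [3], and its analysis imitates Gårding's inequality for elliptic systems.

## 3 Background

### 3.1 Fractional noise

Let $h:[0,1]\to(0,1)$ be $C^\infty$, with minimum $h_-$ and maximum $h_+$. Let $W$ be a $d$-dimensional Brownian motion. The noise of [24] is

$$B_t=\frac1{\Gamma(h(t)+1/2)}\int_0^t(t-s)^{h(t)-1/2}\,dW_s. \tag{1}$$

We write $V(t,u)$ for the variance of one coordinate of $B_t-B_u$.

### 3.2 Model and data

Consider

$$dX_t=\mu(X_t)\,dt+dB_t,\qquad t\in[0,1], \tag{2}$$

where $X_0$ is uniform on $[0,2\pi]^d$ and independent of $W$. The drift $\mu(x)=\sum_{\xi\in\mathbb Z^d}\hat\mu(\xi)e^{i\xi\cdot x}$ is a real periodic vector field in the Sobolev ball

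$$\mathcal M=\Big\{\mu:\ \sum_\xi(1+|\xi|)^{2\beta}|\hat\mu(\xi)|^2\le R^2\Big\},\qquad \beta\ge 3d+6+3/h_-. \tag{3}$$

The numbers $\beta$ and $R>0$ are known. Put $\Delta=1/n$, $t_k=k\Delta$ and $h_k=h(t_k)$. The data are $N$ independent copies of $Y=(X_{t_0},\dots,X_{t_n})$, observed in $\mathbb R^d$.

Errors are measured by $\|\mu\|^2=\sum|\hat\mu(\xi)|^2$. Let $\Pi$ be the orthogonal projection onto sums of constant fields and gradients of periodic functions. Then $\mu-\Pi\mu$ is divergence-free. When $d=1$, $\Pi$ is the identity.

## 4 Learning Drifts in Fractional SDEs

This section introduces the quantities that determine the rates, constructs the estimator, and states the results.

### 4.1 Information at a spatial frequency

For a frequency $\lambda\ge1$, define

$$\tau(t)=\lambda^{-1/h(t)},\qquad \tau_k=\tau(t_k),\qquad \delta_k=\max(\Delta,\tau_k).$$

Here $\tau(t)$ is the time that the noise needs to cross one wavelength.

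The following heuristic motivates our definitions. If $\tau_k<\Delta$, a unit oscillation of the drift acts coherently only within time $\tau_k$ of an observation. It therefore displaces the path by about $\tau_k$, against an increment of size $\Delta^{h_k}$. A gradient field also compresses the density of $X_{t_k}$ by a relative amount $\lambda\tau_k$. A divergence-free field lacks this stronger signal.

Accordingly, set

$$I(\lambda)=\Delta\sum_{k=0}^n\frac{\tau_k^2}{\delta_k^{1+2h_k}},\qquad I_\nabla(\lambda)=\lambda^2\Delta\sum_{k=1}^n\frac{\tau_k^2}{\delta_k}. \tag{4}$$

Both functions lie in $[1,2]$ at $\lambda=1$. Inspecting each term shows that

$$-\frac2{h_-}\le\frac{d\log I}{d\log\lambda},\ \frac{d\log I_\nabla}{d\log\lambda}\le2-\frac1{h_+}<1. \tag{5}$$

Hence there are unique $\Lambda,\Lambda_\nabla\ge1$ such that

$$N I(\Lambda)=\Lambda^{2\beta+d},\qquad N I_\nabla(\Lambda_\nabla)=\Lambda_\nabla^{2\beta+d}. \tag{6}$$

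### 4.2 Matching Fourier moments

For $\xi\in\mathbb Z^d$, all quantities above are evaluated at $\lambda=\max(1,|\xi|)$. For an interval $E$, put

$$c_\xi(t,E)=\int_E e^{-|\xi|^2V(t,u)/2}\,du.$$

Fix a large constant $L\ge4$ and a grid point $t_*$ within a factor two of a small constant. Both are chosen in Appendix C. For $|\xi|\ge L$ and $n\ge4$, let $E_k$ be the interval of length $\Delta\lceil\delta_k/\Delta\rceil$ that starts at $t_k$ if $t_k\le1/2$ and ends at $t_k$ otherwise. Write $X(E_k)$ for the increment over $E_k$. Define probability vectors

$$\pi_k\propto \min(\tau_k,t_k)^2/\delta_k\quad(1\le k\le n),\qquad \varpi_k\propto\tau_k^2/\delta_k^{1+2h_k}\quad(0\le k\le n).$$

We use three families of statistics of one path:

$$P_\xi=\sum_{k=1}^n\frac{\pi_k\,e^{-i\xi\cdot X_{t_k}}}{c_\xi(t_k,[0,t_k])},\qquad Q_\xi=\sum_{k=0}^n\frac{\varpi_k\,e^{-i\xi\cdot X_{t_k}}X(E_k)}{c_\xi(t_k,E_k)},\qquad S_\xi=e^{-i\xi\cdot X_0}(X_{t_*}-X_0).$$

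Let $q=(d+1)/2+1/h_-$ and $\omega=\big(I_\nabla/(\lambda^2I)\big)^{1/2}\le1$. Choose weights

$$\begin{aligned}&a_2=(1+\lambda/\Lambda)^{-q},\quad a_1=\omega a_2&&\text{to estimate }\mu,\\ &a_1=a_2=\lambda^{-1}(1+\lambda/\Lambda_\nabla)^{-q}&&\text{to estimate }\Pi\mu.\end{aligned} \tag{7}$$

Collect the statistics in the feature vector

$$\Phi=\big((a_1P_\xi)_{|\xi|\ge L},\ (a_2Q_\xi)_{|\xi|\ge L},\ (\lambda^{-d}S_\xi)_{\xi\in\mathbb Z^d}\big),$$

and let $\bar\Phi$ be its average over the $N$ paths. The estimator is a measurable minimizer

$$\tilde\mu\in\arg\min_{\mu'\in\mathcal M}\|\bar\Phi-\mathbb E_{\mu'}\Phi\|_{\ell^2}. \tag{8}$$

### 4.3 Convergence analysis

**Theorem 1 (Minimax rates).** *Consider the model (1)–(3) with known $h$. There are $n_0$ and $N_0$ such that, for all $n\ge n_0$ and $N\ge N_0$,*

$$\inf_{\tilde\mu}\sup_{\mu\in\mathcal M}\mathbb E_\mu\|\Pi\tilde\mu-\Pi\mu\|^2\asymp\Lambda_\nabla^{-2\beta}\qquad(d\ge1),$$

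$$\inf_{\tilde\mu}\sup_{\mu\in\mathcal M}\mathbb E_\mu\|\tilde\mu-\mu\|^2\asymp\Lambda^{-2\beta}\qquad(d\ge2).$$

*The infima are over all estimators, and (8) attains the rates. The second lower bound already holds over divergence-free drifts. The numbers $n_0,N_0$ and the implied constants depend only on $d,h,\beta,R$.*

No relation between $n$ and $N$ is required. The Hurst function may cross $1/2$ and may take values below $1/4$.

For the upper bound, we show that the change in the moments of $(P,Q)$ caused by a change $g$ of the drift is an elliptic system in $(\operatorname{div}g,g)$. The statistics $S$ control the remaining low frequencies. This gives a stability inequality on all of $\mathcal M$, with no smallness condition on the drift.

For the lower bound, we write the score of the sampled path as a Gaussian divergence. Its variance has two terms, and one vanishes identically when $\operatorname{div}g=0$. Complete proofs are in Appendices A–D.

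### 4.4 Learning the Hurst function

Let $h(t;\theta)\in(0,1)$ be $C^\infty$ in $(t,\theta)$, where $\theta$ ranges over a compact convex set $\Theta\subset\mathbb R^p$. Assume that, for some $c>0$,

$$\|h(\cdot;\theta)-h(\cdot;\theta')\|_\infty\ge c|\theta-\theta'|\qquad(\theta,\theta'\in\Theta). \tag{9}$$

Now $h_-$ and $h_+$ denote the extremes over the whole family.

**Theorem 2 (Unknown Hurst function).** *Assume (3) and (9). For $n\ge n_0$ and $N\ge N_0$, there are estimators $\tilde\theta,\tilde\mu,\tilde\mu_\nabla$ such that, for all $(\theta,\mu)\in\Theta\times\mathcal M$,*

$$\mathbb E|\tilde\theta-\theta|^2\le \frac CN,\qquad \mathbb E\|\tilde\mu-\mu\|^2\le C\Lambda^{-2\beta},\qquad\mathbb E\|\Pi\tilde\mu_\nabla-\Pi\mu\|^2\le C\Lambda_\nabla^{-2\beta}.$$

*Here $\Lambda$ and $\Lambda_\nabla$ are computed from the true Hurst function. The constants $C,n_0,N_0$ depend only on $d,\beta,R$ and the family.*

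The proof is in Appendix E.

**Limitation** The model (2) is a special case of the model in [24]. We do not treat state-dependent diffusions, time-dependent drifts, latent states or observation noise. The smoothness threshold in (3) is not optimized. The problem (8) need not be convex, and we make no claim about its computational cost.

## 5 Effect of the Hurst Function and of Sampling

Write $\varepsilon=\Lambda^{-\beta}$ and $\varepsilon_\nabla=\Lambda_\nabla^{-\beta}$. Everything in this section follows by evaluating (4) and (6), under the assumptions of Theorem 1.

### 5.1 Constant Hurst exponent

If $h\equiv H$, then

$$I\asymp\min\{\lambda^{2-1/H},\,n^{1+2H}\lambda^{-2/H}\},\qquad I_\nabla\asymp\min\{\lambda^{2-1/H},\,n\lambda^{2-2/H}\}.$$

The critical number of observations per path is $n_*=N^{1/(1+H(2\beta+d-2))}$.

| | $n_0\le n\le n_*$ | $n\ge n_*$ |
|---|---|---|
| Gradient part, $\varepsilon_\nabla$ | $(Nn)^{-\beta/(2\beta+d-2+2/H)}$ | $N^{-\beta/(2\beta+d-2+1/H)}$ |
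| Whole drift for $d\ge2$, $\varepsilon$ | $(Nn^{1+2H})^{-\beta/(2\beta+d+2/H)}$ | $N^{-\beta/(2\beta+d-2+1/H)}$ |

Thus $n\gtrsim n_*$ is necessary and sufficient for the best rate. At fixed $n$, comparison with the inverse-problem rate $N^{-\beta/(2\beta+2s+d)}$ gives degrees of ill-posedness $s=1/H-1$ and $s=1/H$. For $H<1/2$, no sampling frequency restores the Brownian rate $N^{-\beta/(2\beta+d)}$.

### 5.2 Varying Hurst function

**Fixed sampling step** For fixed $n\ge n_0$, the first column of the table holds with constants depending on $n$. One takes $H=\max_{1\le k\le n}h_k$ for $\varepsilon_\nabla$ and $H=\max_{0\le k\le n}h_k$ for $\varepsilon$.

**Dense sampling** Suppose that $h$ attains its maximum $H$ only at one interior point, where $h''<0$, and that $n\ge n_*$. Laplace's method gives

$$\varepsilon\asymp\varepsilon_\nabla\asymp\big(N/\sqrt{\log N}\big)^{-\beta/(2\beta+d-2+1/H)}.$$

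The rate is set by the short period in which the noise is smoothest.

## 6 Conclusion

For smooth periodic drifts under additive multifractional noise, two explicit sums over the observation times determine the minimax rates. They quantify the cost of roughness, identify the useful sampling frequency, and show that rotation is harder to learn than compression from sparse data. State-dependent diffusions and latent observations remain open.

## References

[1] P. R. Alonso-Martin, H. Boedihardjo, A. Papavasiliou. Statistical inference for fractional diffusions. arXiv:2604.03722, 2026.

[2] C. Amorino, A. Gloter. Estimation of the invariant density for discretely observed diffusion processes: impact of the sampling and of the asynchronicity. *Statistics*, 2023.

[3] F.-X. Briol, A. Barp, A. Duncan, M. Girolami. Statistical inference for generative models with maximum mean discrepancy. Preprint, 2019.

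[4] R. Catellier, M. Gubinelli. Averaging along irregular curves and regularisation of ODEs. *Stochastic Process. Appl.*, 2016.

[5] F. Comte, V. Genon-Catalot. Nonparametric drift estimation for i.i.d. paths of stochastic differential equations. *Ann. Statist.*, 2020.

[6] F. Comte, N. Marie. Nonparametric estimation for i.i.d. paths of fractional SDE. *Stat. Inference Stoch. Process.*, 2021.

[7] C. Denis, C. Dion-Blanc, M. Martinez. A ridge estimator of the drift from discrete repeated observations of the solution of a stochastic differential equation. *Bernoulli*, 2021.

[8] E. Gobet, M. Hoffmann, M. Reiß. Nonparametric estimation of scalar diffusions based on low frequency data. *Ann. Statist.*, 2004.

[9] F. Harang, T. Nilssen, F. Proske. Girsanov theorem for multifractional Brownian processes. arXiv:1706.07387, 2017.

[10] E. M. Haress, A. Richard. Estimation of several parameters in discretely-observed stochastic differential equations with additive fractional noise. *Stat. Inference Stoch. Process.*, 2024.

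[11] L. Hörmander. Pseudo-differential operators and hypoelliptic equations. *Proc. Sympos. Pure Math.* 10, 1967.

[12] M. Hoffmann, K. Ray. Nonparametric Bayesian estimation in a multidimensional diffusion model with high frequency data. *Probab. Theory Related Fields*, 2025.

[13] Y. Huang. Nonparametric drift estimation for multidimensional stochastic differential equations under censoring. arXiv:2607.24088, 2026.

[14] I. Karatzas, S. Shreve. *Brownian Motion and Stochastic Calculus*. Springer, 1991.

[15] H. Kumano-go. *Pseudo-Differential Operators*. MIT Press, 1981.

[16] D. Nualart. *The Malliavin Calculus and Related Topics*. Springer, 2006.

[17] X. Li, T.-K. L. Wong, R. T. Q. Chen, D. Duvenaud. Scalable gradients for stochastic differential equations. *AISTATS*, 2020.

[18] R. Nickl. Consistent inference for diffusions from low frequency measurements. *Ann. Statist.*, 2024.

[19] D. Nualart, Y. Ouknine. Regularization of differential equations by fractional noise. *Stochastic Process. Appl.*, 2002.

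[20] F. Panloup, S. Tindel, M. Varvenne. A general drift estimation procedure for stochastic differential equations with additive fractional noise. *Electron. J. Stat.*, 2020.

[21] L. Pitt. Local times for Gaussian vector fields. *Indiana Univ. Math. J.*, 1978.

[22] S. Samko, A. Kilbas, O. Marichev. *Fractional Integrals and Derivatives*. Gordon and Breach, 1993.

[23] B. Saussereau. Nonparametric inference for fractional diffusion. *Bernoulli*, 2014.

[24] A. Tong, T. Nguyen-Tang, T. Tran, J. Choi. Learning fractional white noises in neural stochastic differential equations. *NeurIPS*, 2022.

[25] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[26] A. Unterberger, J. Bokobza. Les opérateurs pseudo-différentiels d'ordre variable. *C. R. Acad. Sci. Paris*, 1965.

## Appendix A. Properties of the noise

Constants depend only on $d,h,\beta,R$. They are uniform over the families of §4.4. Put $m=\lceil2d+3+3/h_-\rceil$. By (3) and Sobolev embedding, $\mathcal M$ is compact in $C^{m+2}$. Since $h$ is Lipschitz,

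$$w^{h(s)}\asymp w^{h(t)}\ \text{ if }|s-t|\lesssim w\le1,\qquad \tau(s)\asymp\tau(t)\ \text{ if }|s-t|\log\lambda\lesssim1. \tag{10}$$

Note that $\tau\le1/\lambda$. In particular, if $\tau\gtrsim\Delta$ somewhere, then $\tau$ varies by a bounded factor on every grid cell.

**Lemma 3.** *We have $V(t,u)\asymp|t-u|^{2h(t)}$. For some $\kappa>0$,*

$$|\operatorname{Cov}(B^1_s,B^1_u-B^1_t)|\lesssim|t-u|^{h(t)+\kappa}.$$

*For a family as in §4.4, both $\partial_\theta B_t$ and $\partial_\theta\big[|u-t|^{-h(t;\theta)}(B_u-B_t)\big]$ are bounded in $L^2$.*

*Proof.* By (10) we may take $u>t$. Let $k_{t,a}(s)=(t-s)_+^{a-1/2}/\Gamma(a+1/2)$ on $[0,1]$. This kernel and its first two $a$-derivatives are bounded in $L^2$. So replacing $h(u)$ by $h(t)$ changes the kernel of $B_u$, and its $\theta$-derivative, by $O(u-t)$ in $L^2$. Moreover,

$$k_{u,a}(s)-k_{t,a}(s)=(u-t)^{a-1/2}\varphi_a\Big(\frac{t-s}{u-t}\Big),\qquad\varphi_a(x)=\frac{(x+1)_+^{a-1/2}-x_+^{a-1/2}}{\Gamma(a+1/2)}.$$

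Let $1/p=1/2+\kappa$ with $0\le\kappa<\min(h_-,1-h_+)$. Then $\varphi_a$ and $\partial_a\varphi_a$ are bounded in $L^p(\mathbb R)$, and $k_{s,a}$ is bounded in the dual space.

Taking $\kappa=0$ proves the upper bound on $V$ and the last assertion. Taking $\kappa>0$ and using Hölder's inequality proves the covariance bound. The part of (1) over $[t,u]$ gives the lower bound on $V$. ∎

Let $K\nu(t)=\int_0^tk_{t,h(t)}(s)\nu(s)\,ds$. Shifting $W$ by $\int\nu$ shifts $B$ by $K\nu$.

Call a bounded function $G$ on $[0,1]$ *regular* if $|G(t)-G(s)|\le C|t-s|^{h(t)-1/2+\epsilon}$ for some $C,\epsilon>0$. For such $G$, with $a=h(t)-1/2$ and any $0<w\le t$, define

$$\mathcal DG(t)=\frac{G(t)w^{-a}}{\Gamma(1-a)}+\frac1{\Gamma(-a)}\Big[\int_0^w\frac{G(t-u)-G(t)}{u^{1+a}}du+\int_w^t\frac{G(t-u)}{u^{1+a}}du\Big]. \tag{11}$$

This is Marchaud's formula [22] for the derivative of order $a$. It does not depend on $w$.

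**Lemma 4.** *For regular $G$, the equation $K\nu=\int_0^\cdot G$ has a solution $\nu[G]$, linear in $G$, with $\|\nu[G]\|_{L^2}\lesssim\|\mathcal DG\|_{L^2}$. Its restriction to $[0,t]$ depends only on $G|_{[0,t]}$.*

*Proof.* Extend $h$ smoothly to $\mathbb R$, with values in $(0,1)$ and constant near $\pm\infty$. The symbols $p^\pm(t,\zeta)=(1+i\zeta)^{\pm(h(t)+1/2)}$ belong to $S^2_{1,1/4}$. By the composition theorem [11, 15], $\mathrm{Op}(p^\pm)\mathrm{Op}(p^\mp)$ has symbol

$$\sum_{j<j_0}\frac1{j!}\,\partial_\zeta^jp^\pm\,(-i\partial_t)^jp^\mp\quad\text{modulo } S^{4-3j_0/4}_{1,1/4}.$$

The term $j=0$ is $1$. The $j$th term is $(1+i\zeta)^{-j}$ times a polynomial in $\log(1+i\zeta)$ with smooth bounded coefficients. Both products are therefore the identity plus an operator of order $-3/4$. By Plancherel's theorem, the kernels of these remainders are square integrable in $s$, uniformly in $t$.

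The kernels of $\mathrm{Op}(p^\pm)$ are supported in $\{s\le t\}$. So all these operators act on distributions on $(-\infty,1)$ supported in $[0,1)$. After conjugation by $e^t$, $\mathrm{Op}(p^-)$ becomes $K$, and $\mathrm{Op}(p^+)$ becomes the fractional derivative $K'$ of order $h(t)+1/2$. Thus

$$K'K=\mathrm{Id}+R^+,\qquad KK'=\mathrm{Id}+R^-,$$

where $R^\pm$ are Volterra operators with square integrable kernels. Each $\mathrm{Id}+R^\pm$ has a bounded causal inverse on $L^2(0,1)$, given by its Neumann series.

For $f=\int_0^\cdot G$, mollifying $G$ shows that $K'f=\mathcal DG$. Set $\nu[G]=(\mathrm{Id}+R^+)^{-1}\mathcal DG$. Then $K'(K\nu-f)=0$. Applying $K$ and inverting $\mathrm{Id}+R^-$ gives $K\nu=f$. ∎

Under $\mathbb P_0$ the drift is zero, so $X=X_0+B$. For a periodic $C^1$ field $g$, the path $g(X)$ is almost surely regular by Lemma 3 and Kolmogorov's criterion on short intervals. Put

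$$\nu_g=\nu[g(X)],\qquad M_g=\int_0^1\nu_g\cdot dW,\qquad \mathcal E_g=\exp\big(M_g-\tfrac12\|\nu_g\|_{L^2}^2\big).$$

A *unit derivative* means differentiation in a coordinate of $X_0$, or along the shift of $W$ by $\int e$ for a deterministic $e$ with $\|e\|_{L^2}=1$.

**Lemma 5.** *For $\mu\in\mathcal M$, the process $X$ has law $\mathbb P_\mu$ under $\mathcal E_\mu\mathbb P_0$. The variable $\mathcal E_\mu$ and its unit derivatives up to order $m+1$ are bounded in each $L^p(\mathbb P_0)$, $p<\infty$. If $\|g\|_{C^1}\le1$, then $\|\mathcal E_g-1-M_g\|_{L^2(\mathbb P_0)}\lesssim\|g\|_{C^1}^2$.*

*Proof.* Use $|g(x)-g(x')|\lesssim\|g\|_{C^1}|x-x'|^{1/2}$ in (11) with $w=t$. The Cauchy–Schwarz inequality gives

$$\|\nu_g\|_{L^2}^2\lesssim\|g\|_{C^1}^2\,\Xi,\qquad\Xi=1+\int_0^1\!\!\int_0^t\frac{|B_t-B_{t-u}|}{u^{h(t)}}\,u^{-(1+h(t))/2}\,du\,dt.$$

This integrates norms of Gaussian vectors of bounded variance against a finite measure. By Jensen's inequality, $\Xi$ has all exponential moments. Novikov's criterion and Girsanov's theorem [14] give the first claim and all moments of $\mathcal E_\mu$.

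A unit shift moves $X$ by $f=Ke$, where $f(0)=0$ and

$$|f(t)-f(s)|\le V(t,s)^{1/2}. \tag{12}$$

Therefore the unit derivatives of $\nu_\mu$ up to order $m+1$ are adapted and have squared norm $O(\Xi)$. The derivative of $\int\nu\cdot dW$ along $e$ is $\int\partial_e\nu\cdot dW+\langle\nu,e\rangle$. The Burkholder–Davis–Gundy and Hölder inequalities now give the second claim. The third follows from Taylor's formula for $s\mapsto\mathcal E_{sg}$. ∎

## Appendix B. Oscillatory expectations

Let $J_{u,t}$ solve $\partial_tJ_{u,t}=\nabla\mu(X_t)J_{u,t}$ with $J_{u,u}=\mathrm{Id}$. Given $B$, the map $X_0\mapsto X_t$ is a diffeomorphism of the torus. Its derivatives and those of its inverse have deterministic bounds up to order $m+1$. In particular, the density $p_t$ of $X_t$ modulo $2\pi$, relative to the uniform law, satisfies $p_t\ge c>0$.

An *amplitude* $\Psi$ is a product of at most three factors. Each factor is an entry of $J_{s,s'}$, of $J_{s,s'}-\mathrm{Id}$, or of $X_{s'}-X_s$. Assign these the sizes $1$, $|s-s'|$ and $|s-s'|^{h(s)}$, and let $[\Psi]$ be the product of the sizes. For $\xi,\eta\in\mathbb Z^d$, put

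$$\varrho=1+|\xi-\eta|+|\xi|\,|t-u|^{h(t)}.$$

**Lemma 6.** *For some $\kappa\in(0,1)$, uniformly in $\mu\in\mathcal M$ and $t,u\in[0,1]$,*

$$\big|\mathbb E_\mu[e^{-i\xi\cdot X_t+i\eta\cdot X_u}\Psi]\big|\lesssim[\Psi]\,\varrho^{-m-1}, \tag{13}$$

$$\big|\mathbb E_\mu e^{-i\xi\cdot X_t+i\eta\cdot X_u}-e^{-|\xi|^2V(t,u)/2}\,\hat p_t(\xi-\eta)\big|\lesssim|t-u|^\kappa\varrho^{-m}. \tag{14}$$

*Proof.* Pass to $\mathbb P_0$. By Lemma 5, (12) and the equation for $J$, the unit derivatives of $\Psi\mathcal E_\mu$ of orders $0,\dots,m+1$ have $L^2$ norm $O([\Psi])$. This weight is periodic in $X_0$. The phase is

$$(\eta-\xi)\cdot X_0+(\eta\cdot B_u-\xi\cdot B_t).$$

Its Gaussian part has standard deviation $s\ge|\xi|V(t,u)^{1/2}-C|\xi-\eta|$, so $\max(1,|\xi-\eta|,s)\gtrsim\varrho$. Integrate by parts $m+1$ times, in a coordinate of $X_0$ if $|\xi-\eta|$ is the largest, or in the normalized Gaussian part if $s$ is. This proves (13).

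For (14), work with the solution of (2). Let $Z=(B_u-B_t)/V(t,u)^{1/2}$, and write $B=B'+fZ$ with $B'$ independent of $Z$. Lemma 3 gives $\|f\|_\infty\lesssim|t-u|^{\kappa_0}$ for some $0<\kappa_0<\min(h_-,1-h_+)$. The solution $X'$ driven by $B'$ satisfies $|X-X'|\lesssim\|f\|_\infty|Z|$.

Write the exponential as $e^{-i(\xi-\eta)\cdot X_u}e^{i\xi\cdot(X_u-X_t)}$. Replace $X_u$ by $X'_t$ in the first factor, and $X_u-X_t$ by $B_u-B_t$ in the second. The factors are now independent. Take expectations and replace $X_t'$ by $X_t$. The total error is

$$O\big(|\xi-\eta||t-u|^{\kappa_0}+|\xi||t-u|\big)=O\big(|t-u|^{\kappa_0}\varrho\big).$$

By (13), $|\hat p_t(\zeta)|\lesssim(1+|\zeta|)^{-m-1}$, and both terms on the left of (14) are $O(\varrho^{-m-1})$. Interpolating the two bounds gives (14) with $\kappa=\kappa_0/(m+2)$. ∎

## Appendix C. Upper bounds in Theorem 1

For a weight $a(\lambda)$, write $\|\varphi\|_a^2=\sum_\xi a^2|\hat\varphi(\xi)|^2$. We use the same notation for sequences indexed by $\xi$.

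Call $a$ *slow* if $|d\log a/d\log\lambda|\le q':=d/2+1+2/h_-$. By (4) and (5), the functions $a_1,a_2,\sqrt{\pi_k},\sqrt{\varpi_k}$ are slow. For $\xi\ne0$, a slow weight satisfies

$$\Big(\frac{a(\xi)}{a(\eta)}\Big)^{\pm1}\le(1+|\xi-\eta|)^{q'},\qquad\Big|\Big(\frac{a(\xi)}{a(\eta)}\Big)^{\pm1}-1\Big|\lesssim\frac{(1+|\xi-\eta|)^{q'+1}}{|\xi|}. \tag{15}$$

Put $r=2d+3/4+2/h_-$ and $\varphi^\sharp(\xi)=\sum_\eta(1+|\xi-\eta|)^{-r}|\hat\varphi(\eta)|$. Young's inequality gives $\|\varphi^\sharp\|_a\lesssim\|\varphi\|_a$ for every slow $a$, and also for $a_0=\lambda^{-d-1/h_-}$.

Since $m-2-r>1/h_-$, every interval $E\subset[0,1]$ with endpoint $t$ satisfies

$$c_\xi(t,E)\asymp\min(|E|,\tau(t)),\qquad\int_E\varrho^{2-m}\,du\lesssim c_\xi(t,E)\,(1+|\xi-\eta|)^{-r}. \tag{16}$$

**Proposition 7 (Stability).** *One can choose $t_*$, $L$ and $n_0$ so that the following holds for $n\ge n_0$. For $\mu,\mu'\in\mathcal M$, $g=\mu'-\mu$, $y=\operatorname{div}g$, and either choice in (7),*

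$$\|y\|_{a_1}+\|g\|_{a_2}\lesssim\|\mathbb E_{\mu'}\Phi-\mathbb E_\mu\Phi\|_{\ell^2}.$$

*Proof.* For a statistic $F$, write $\mathrm dF=\mathbb E_{\mu'}F-\mathbb E_\mu F$. We compute it by integrating the derivative along $\mu+sg\in\mathcal M$, $0\le s\le1$. The derivative of the path is

$$\dot X_t=\int_0^tJ_{u,t}\,g(X_u)\,du=\sum_\eta\int_0^tJ_{u,t}\,\hat g(\eta)\,e^{i\eta\cdot X_u}\,du. \tag{17}$$

Let $\bar p_k$ be the average of $p_{t_k}$ over this segment. It is at least $c$ and has the same Fourier decay.

*Step 1: low frequencies.* In $\mathrm dS_\xi$, split $J=\mathrm{Id}+(J-\mathrm{Id})$. Since $p_0=1$, Lemma 6 and (16) give

$$\mathrm dS_\xi=c_\xi(0,[0,t_*])\big[\hat g(\xi)+O(t_*^\kappa g^\sharp(\xi))\big].$$

Choose a constant $T_*$ so small that the error is absorbed in $\|\cdot\|_{a_0}$ whenever $t_*\le T_*$. For large $n_0$ there is a grid point $t_*\in[T_*/2,T_*]$. Then $c_\xi(0,[0,t_*])\gtrsim\lambda^{-1/h_-}$, so

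$$\|g\|_{a_0}\lesssim\|\lambda^{-d}\mathrm dS\|_{\ell^2}. \tag{18}$$

Consequently, any norm below restricted to $|\xi|<L$ is at most $\ell:=C_L\|\lambda^{-d}\mathrm dS\|_{\ell^2}$. All other constants in this proof are independent of $L$.

*Step 2: high frequencies.* Let $|\xi|\ge L$. When differentiating $e^{-i\xi\cdot X_t}$, use

$$i\xi\cdot J_{u,t}\hat g(\eta)=\hat y(\eta)+i(\xi-\eta)\cdot\hat g(\eta)+i\xi\cdot(J_{u,t}-\mathrm{Id})\hat g(\eta). \tag{19}$$

Apply (14) to the first term, noting that $|t-u|^\kappa\le L^{-\kappa}\varrho$. Apply (13) to the other two, noting that $|\xi-\eta|+|\xi||t-u|\le\varrho$. By (16),

$$\mathrm dP_\xi=-\sum_k\pi_k(\xi)\,\widehat{\bar p_ky}(\xi)+O\big(L^{-\kappa}y^\sharp+g^\sharp\big). \tag{20}$$

Next consider $e^{-i\xi\cdot X_{t_k}}X(E_k)$, with $E_k=[s_1,s_2]$. By (13) and (19), differentiating the exponential contributes $O(\tau_k\delta_k^{h_k}(y^\sharp+g^\sharp))$. This contribution is zero for $k=0$. The derivative of the increment is

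$$\int_{E_k}g(X_u)\,du+\int_{E_k}(J_{u,s_2}-\mathrm{Id})g(X_u)\,du+\int_0^{s_1}(J_{s_1,s_2}-\mathrm{Id})J_{u,s_1}g(X_u)\,du.$$

The first integral contributes $c_\xi(t_k,E_k)\big[\widehat{\bar p_kg}(\xi)+O(L^{-\kappa}g^\sharp)\big]$. The other two contribute $O(\tau_k\delta_kg^\sharp)$. Here $c_\xi(t_k,E_k)\asymp\tau_k$.

Put $\epsilon=L^{-\kappa}+\Delta^{h_-}$. Then $\delta_k^{h_k}\le\epsilon$, and

$$\sum_{k\ge1}\varpi_k\delta_k^{h_k}\le\Big(\sum_{k\ge1}\varpi_k\delta_k^{2h_k}\Big)^{1/2}=\omega\le\epsilon.$$

Therefore

$$\mathrm dQ_\xi=\sum_k\varpi_k(\xi)\,\widehat{\bar p_kg}(\xi)+O\big(\epsilon g^\sharp+\omega y^\sharp\big). \tag{21}$$

*Step 3: inverting the main terms.* Let $a$ be slow. On $|\xi|,|\eta|\ge L$, compare the matrices

$$\frac{a(\xi)}{a(\eta)}\sum_k\pi_k(\xi)\,\hat{\bar p}_k(\xi-\eta)\qquad\text{and}\qquad\sum_k\sqrt{\pi_k(\xi)}\ \hat{\bar p}_k(\xi-\eta)\sqrt{\pi_k(\eta)}.$$

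The second is at least $c\,\mathrm{Id}$ as a quadratic form, because $\bar p_k\ge c$ and $\sum_k\pi_k=1$. By (15), their difference has entries $O(L^{-1}(1+|\xi-\eta|)^{q'-m})$, and hence operator norm $O(1/L)$. The columns $|\eta|<L$ of the first matrix define a bounded operator.

So, for large $L$, the $a$-norm of the main term of (20) over $|\xi|\ge L$ is at least $c'\|y\|_a-C\ell$. The same argument applies to (21). For small $\epsilon$, we absorb $L^{-\kappa}y^\sharp$ and $\epsilon g^\sharp$ to get

$$\|y\|_{a_1}\lesssim\|\mathrm dP\|_{a_1}+\|g\|_{a_1}+\ell,\qquad\|g\|_{a_2}\lesssim\|\mathrm dQ\|_{a_2}+\|\omega y^\sharp1_{|\xi|\ge L}\|_{a_2}+\ell.$$

If $a_1=\omega a_2$, the two coupling terms are at most $\epsilon\|g\|_{a_2}+\ell$ and $C\|y\|_{a_1}$. If $a_1=a_2$, they are at most $\|g\|_{a_2}$ and $C\epsilon\|y\|_{a_1}$. In both cases, substituting one inequality into the other proves the claim once $L$ and $n_0$ are large. ∎

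**Variance of the statistics.** The normalizing sum of $\pi$ satisfies

$$\Delta\sum_{k\ge1}\min(\tau_k,t_k)^2/\delta_k\asymp I_\nabla/\lambda^2\qquad(\lambda\ge L). \tag{22}$$

Indeed, by (10), the indices with $t_k<\tau_k$ have $t_k\le C\tau_0$. If there are any, their terms in (4) are dominated, up to a constant, by the terms with $t_k\in(C\tau_0,2C\tau_0]$. We take $L$ large enough that this interval lies in $[0,1]$.

Expand $|P_\xi|^2$ and $|Q_\xi|^2$ as double sums and apply (13) with $\eta=\xi$. The kernel $(1+\lambda|t_k-t_l|^{h_k})^{-m}$ is symmetric up to constants. Its $k$th row sum is $O(1+\tau_k/\Delta)=O(\delta_k/\Delta)$. Hence

$$\mathbb E_\mu|P_\xi|^2\lesssim\sum_k\frac{\pi_k^2\,\delta_k}{\min(\tau_k,t_k)^2\Delta}\lesssim\frac{\lambda^2}{I_\nabla},\qquad\mathbb E_\mu|Q_\xi|^2\lesssim\sum_k\frac{\varpi_k^2\,\delta_k^{1+2h_k}}{\tau_k^2\Delta}=\frac1I.$$

Also $\mathbb E_\mu|S_\xi|^2\lesssim1$.

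**Conclusion.** Take the first choice in (7). Sum over dyadic shells, using (5) and $2q>d+2/h_-$:

$$\mathbb E_\mu\|\bar\Phi-\mathbb E_\mu\Phi\|^2\lesssim\frac1N\Big(1+\sum_\xi\frac{(1+\lambda/\Lambda)^{-2q}}{I(\lambda)}\Big)\lesssim\frac{\Lambda^d}{NI(\Lambda)}=\Lambda^{-2\beta}.$$

The second choice gives the same bound with $I_\nabla$ and $\Lambda_\nabla$, because $\lambda^2I\ge I_\nabla$. These uniform bounds also make the criterion (8) continuous on the compact set $\mathcal M$, so a measurable minimizer exists.

By (8), $\|\mathbb E_{\tilde\mu}\Phi-\mathbb E_\mu\Phi\|\le2\|\bar\Phi-\mathbb E_\mu\Phi\|$. For $g=\tilde\mu-\mu$, split the frequencies at $\Lambda$ or $\Lambda_\nabla$ and use (3). For the two choices respectively,

$$\|g\|\lesssim\|g\|_{a_2}+\Lambda^{-\beta},\qquad\|\Pi g\|\lesssim\|\operatorname{div}g\|_{a_1}+\|g\|_{a_2}+\Lambda_\nabla^{-\beta}.$$

Proposition 7 now gives both upper bounds. ∎

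## Appendix D. Lower bounds in Theorem 1

We work under $\mathbb P_0$ and extend $M_g$ complex-linearly.

**Proposition 8 (Information).** *Let $g(x)=e\,e^{i\xi\cdot x}$, where $e\in\mathbb R^d$ is a unit vector and $\lambda=|\xi|\ge1$. For $n\ge n_0$,*

$$\mathbb E\big|\mathbb E[M_g\mid Y]\big|^2\lesssim I_\nabla(\lambda).$$

*If $e\cdot\xi=0$, the bound improves to $I(\lambda)$.*

*Proof.* First, $I\lesssim I_\nabla$. For $k\ge1$ this holds term by term, since $\delta_k^{-2h_k}\le\lambda^2$. If $\lambda\le n^2$, the terms $k=0$ and $k=1$ of $I$ are comparable by (10). If $\lambda>n^2$, then $\delta_0=\delta_1=\Delta$ and $\Delta^{-2h_0}\le\lambda$. Also $\tau_0^2\le\lambda\tau_1^2$ for large $n_0$. So the term $k=0$ is at most $\lambda^2\tau_1^2\le I_\nabla$.

Let $\chi(t)=\min\{1,(2\tau(t)/\Delta-1)_+\}$, which is $O(\log\lambda)$-Lipschitz. Split $M_g=M'+M''$ according to $g(X)=\chi g(X)+(1-\chi)g(X)$.

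*Step 1: densely sampled times.* For $G=\chi g(X)$, Lemma 4 gives $\mathbb E|M'|^2\lesssim\int\mathbb E|\mathcal DG(t)|^2dt$. Use (11) with $w=\min(t,\tau(t))$.

The first two terms vanish unless $\tau(t)\ge c\Delta$. We have $\|G(t-u)-G(t)\|_{L^2(\mathbb P_0)}\lesssim\lambda u^{h(t)}$, so their second moment is $O(w^{1-2h(t)})$. This is $O(\lambda^2\tau(t))$ when $t\ge\tau(t)$. The remaining times lie in $[0,C\tau_0]$. They contribute $O(\lambda^2\tau_0^2)$, and only if $\tau_0\gtrsim\Delta$.

For the last term, note that

$$|\mathbb E\,G(s)\cdot\overline{G(s')}|=\chi(s)\chi(s')e^{-\lambda^2V(s,s')/2},\qquad\int_0^1 e^{-\lambda^2V(s,s')/2}\,ds'\lesssim\tau(s).$$

By (10), $t-s\ge\tau(t)$ implies $t-s\ge c\tau(s)$. The integrated second moment of the last term is therefore at most a constant times

$$\int_0^1\chi(s)^2\tau(s)\int_{c\tau(s)}^\infty u^{-1-2h(s)}\,du\,ds\lesssim\lambda^2\int_0^1\chi^2\tau\,ds.$$

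Altogether, using (10) on each cell,

$$\mathbb E|M'|^2\lesssim\lambda^2\int_0^1\tau\,1_{\{\tau\ge c\Delta\}}\,dt\lesssim I.$$

*Step 2: Gaussian interpolation.* Let $f$ be a rescaled smooth ramp rising from $0$ to $1$ on $[s,s+w]\subset[0,1]$. Formula (11) gives $|\mathcal Df'(t)|\lesssim(w+|t-s|)^{-1/2-h(t)}$. Hence

$$\|\nu[f']\|_{L^2}\lesssim w^{-h(s)}. \tag{23}$$

Let $D_k=X_{t_k}-X_{t_{k-1}}$. Let $\Gamma$ be the inverse covariance matrix of one coordinate of $(D_k)$. Write

$$\bar X_u=\mathbb E[X_u\mid Y]=X_0+\sum_l\alpha_l(u)D_l,$$

and let $v(u)$ be the conditional variance of one coordinate of $X_u$.

In one coordinate, $\int\nu[f']\,dW$ has covariance $f(t)$ with $B_t$. For a ramp on the $k$th cell, its covariance with $(\Gamma D)_k$ is $\Gamma_{kk}$, which is also the variance of $(\Gamma D)_k$. For a difference of two ramps that equals $1$ at $u$ and vanishes on the grid, its covariance with $X_u-\bar X_u$ is $1$. The Cauchy–Schwarz inequality and (23) yield

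$$\Gamma_{kk}\lesssim\Delta^{-2h_k},\qquad v(u)\gtrsim|u-t_j|^{2h_j}, \tag{24}$$

where $t_j$ is the grid point nearest to $u$.

For $u$ in the $k$th cell, $\alpha_l(u)-1_{l<k}=\operatorname{Cov}(X_u-X_{t_{k-1}},(\Gamma D)_l)$ in one coordinate. By (10), $\Delta^{-|h_k-h_l|}\lesssim1+|k-l|$. Thus

$$|\alpha_l(u)|\lesssim(1+|k-l|)\min(1,u/\Delta)^{h_0}. \tag{25}$$

*Step 3: sparsely sampled times.* The conditional mean displacement in the $k$th cell is

$$A_k=\mathbb E\Big[\int_{t_{k-1}}^{t_k}(1-\chi)g(X_u)\,du\ \Big|\ Y\Big]=e\int_{t_{k-1}}^{t_k}(1-\chi(u))\,e^{-\lambda^2v(u)/2}e^{i\xi\cdot\bar X_u}\,du.$$

The Itô integral is adjoint to the Malliavin derivative [16, §1.3]. So $\mathbb E[F(Y)M'']=\sum_k\mathbb E[\nabla_{D_k}F\cdot A_k]$ for smooth compactly supported $F$. It follows that

$$\mathbb E[M''\mid Y]=\sum_k\big((\Gamma D)_k\cdot A_k-\operatorname{div}_{D_k}A_k\big).$$

A further Gaussian integration by parts gives

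$$\mathbb E\big|\mathbb E[M''\mid Y]\big|^2=\sum_{k,l}\Gamma_{kl}\,\mathbb E[A_k\cdot\overline{A_l}]+\sum_{k,l}\mathbb E\operatorname{tr}\big(\partial_{D_l}A_k\,\partial_{D_k}\overline{A_l}\big). \tag{26}$$

Each matrix $\partial_{D_l}A_k$ is a scalar multiple of $e\xi^\top$. The second sum therefore contains the factor $(e\cdot\xi)^2$. It vanishes for a divergence-free mode.

Both sums are double integrals, over $u$ in cell $k$ and $u'$ in cell $l$, containing the factor

$$\exp\Big(-\tfrac{\lambda^2}2\big[v(u)+v(u')+\operatorname{Var}(\bar X^1_u-\bar X^1_{u'})\big]\Big)\le e^{-\lambda^2(v(u)+v(u'))/4}\,e^{-\lambda^2V(u,u')/8}.$$

The inequality uses $V(u,u')\le\operatorname{Var}(\bar X^1_u-\bar X^1_{u'})+2v(u)+2v(u')$. Where $\chi(u)<1$ we have $\tau(u)<\Delta$. The last exponential is then $O(e^{-c|k-l|^{2h_-}})$, which is summable against every polynomial in $k-l$.

Define

$$z_k=\int_{t_{k-1}}^{t_k}(1-\chi)\,e^{-\lambda^2v/4}\,du,$$

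and define $z_k'$ in the same way with the extra factor $\min(1,u/\Delta)^{h_0}$. Using $|\Gamma_{kl}|^2\le\Gamma_{kk}\Gamma_{ll}$, (24) and (25), we bound (26) by

$$C\sum_k\Delta^{-2h_k}z_k^2+C(e\cdot\xi)^2\sum_k(z'_k)^2.$$

By (24), $z_k'\le z_k\lesssim\tau_{k-1}+\tau_k$ and $z_1'\lesssim\tau_0\lambda^{-1}\Delta^{-h_0}+\tau_1$. If $z_k\ne0$, then $\delta_{k-1}\asymp\delta_k\asymp\Delta$ by (10). So the first sum is $O(I)$, and $\lambda^2\sum_k(z_k')^2\lesssim I+I_\nabla$. Together with Step 1, this proves both bounds. ∎

**Reduction to testing.** We give the argument for divergence-free drifts, with $d\ge2$. Choose one $\xi$ from each pair $\pm\xi$ with $\Lambda\le|\xi|\le2\Lambda$. There are $M\asymp\Lambda^d$ of them. By (5) and (6), $M$ is large when $N_0$ is large, uniformly in $n$. Choose unit vectors $e_\xi\perp\xi$ and set

$$g_\sigma=\gamma\Lambda^{-\beta}M^{-1/2}\sum_\xi\sigma_\xi\,e_\xi\cos(\xi\cdot x),\qquad\sigma\in\{0,1\}^M.$$

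For small $\gamma$, these fields lie in $\mathcal M$ and $\|g_\sigma\|_{C^1}\le C\gamma\Lambda^{1+d/2-\beta}\le1$.

The conditional score of a mode is $e^{i\xi\cdot X_0}$ times a function of the increments. Distinct modes are therefore orthogonal. Lemma 5 and Proposition 8 bound the divergence between the laws of $Y$:

$$\mathrm{KL}(\mathbb P^Y_{g_\sigma}\|\mathbb P^Y_0)\le\mathbb E\big(\mathbb E[\mathcal E_{g_\sigma}\mid Y]-1\big)^2\lesssim\gamma^2\Lambda^{-2\beta}I(\Lambda)+\gamma^4\Lambda^{4+2d-4\beta}\lesssim\gamma^2\Lambda^{-2\beta}I(\Lambda).$$

The last step uses $I(\Lambda)\ge\Lambda^{-2/h_-}$ and (3). By (6), the divergence for $N$ paths is at most $C\gamma^2M$.

The Varshamov–Gilbert bound [25, Lemma 2.9] provides the zero vector and at least $2^{M/8}$ other vectors $\sigma$, at mutual Hamming distance at least $M/8$. The corresponding drifts are $c\gamma\Lambda^{-\beta}$-separated. Fano's bound [25, Theorem 2.5] gives a risk of the order of the squared separation whenever the divergences from the zero hypothesis are at most $1/10$ of the logarithm of the number of alternatives. This holds for a small constant $\gamma$ and gives the lower bound $\Lambda^{-2\beta}$.

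For $\Pi\mu$, repeat the argument with $e_\xi=\xi/|\xi|$, $I_\nabla$ and $\Lambda_\nabla$. This completes the proof of Theorem 1. ∎

## Appendix E. Proof of Theorem 2

**Step 1: sensitivity of the moments.** We have

$$\partial_\theta X_t=\partial_\theta B_t+\int_0^tJ_{u,t}\nabla\mu(X_u)\,\partial_\theta B_u\,du.$$

By Lemma 3, this variable and its first $m$ derivatives in $X_0$ have bounded moments. Change variables from $X_0$ to $X_t$ and integrate by parts $m$ times. For $\Psi$ equal to $1$ or to an increment of $X$, this gives

$$\big|\partial_\theta\mathbb E_{\theta,\mu}[e^{-i\xi\cdot X_t}\Psi]\big|\lesssim\lambda^{1-m}.$$

By (16) and (22), the coefficients in $P_\xi$ and $Q_\xi$ sum to $O(\lambda^{2/h_-})$. Since $m>1+2/h_-+d/2$, a feature vector built from any fixed member of the family satisfies

$$\|\mathbb E_{\theta,\mu}\Phi-\mathbb E_{\theta',\mu}\Phi\|_{\ell^2}\lesssim|\theta-\theta'|. \tag{27}$$

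**Step 2: estimating $\theta$.** Let $\mathrm d$ now denote the difference of expectations under $(\theta',\mu')$ and $(\theta,\mu)$, and let $g=\mu'-\mu$. From (18) and (27),

$$\|g\|_{a_0}\lesssim\|\lambda^{-d}\mathrm dS\|_{\ell^2}+|\theta-\theta'|. \tag{28}$$

Let $w\in[w_*/2,w_*]$ be a multiple of $\Delta$, where $w_*$ is a small constant. For $(j+1)w\le1$, put $T_j=|X_{(j+1)w}-X_{jw}|^2$.

For small $w_*$, Lemma 3 shows that $w^{-h(jw;\theta)}(X_{(j+1)w}-X_{jw})$ has $L^2$ norm of order one and a $\theta$-derivative bounded in $L^2$. By (17) and (13) with $\xi=0$, the derivative of $\mathbb E T_j$ in the drift direction $g$ is at most

$$Cw^{1+h(jw;\theta)}\sum_\eta(1+|\eta|)^{-m}|\hat g(\eta)|\lesssim w^{2h(jw;\theta)}\|g\|_{a_0}.$$

Thus $\log\mathbb E_{\theta,\mu}T_j-2h(jw;\theta)\log w$ is Lipschitz for $|\cdot|+\|\cdot\|_{a_0}$, with a constant independent of $w$. Consequently,

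$$2\log(1/w)\,|h(jw;\theta)-h(jw;\theta')|\le C_{w_*}|\mathrm dT_j|+C|\theta-\theta'|+C\|g\|_{a_0}.$$

By (9) and smoothness, $\max_j|h(jw;\theta)-h(jw;\theta')|\ge(c-Cw)|\theta-\theta'|$. Insert (28), fix $w_*$ small enough to absorb $C|\theta-\theta'|$, and enlarge $n_0$ accordingly. We obtain

$$|\theta-\theta'|\lesssim\|\lambda^{-d}\mathrm dS\|_{\ell^2}+\max_j|\mathrm dT_j|.$$

The vector $((\lambda^{-d}S_\xi)_\xi,(T_j)_j)$ has bounded second moment. Match its mean over $\Theta\times\mathcal M$ as in (8), using half of the paths. The resulting $\tilde\theta$ satisfies $\mathbb E|\tilde\theta-\theta|^2\lesssim1/N$.

**Step 3: estimating the drift.** Apply (8) to the other half, treating $\tilde\theta$ as the true parameter. The variance bounds of Appendix C hold up to constants on the event $|\tilde\theta-\theta|\le1/\log N$ for $\lambda\le N$, because $\tau_k$, $\delta_k$ and $\delta_k^{h_k}$ then change by bounded factors.

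For $\lambda>N$ they change by at most $\lambda^{C/\log N}$. The summability condition $2q>d+2/h_-$ has a margin of one, and $\Lambda,\Lambda_\nabla\le N^{1/2}$. So for large $N_0$ these frequencies change the variance sum only by a constant factor.

On the same event, $\Lambda$ and $\Lambda_\nabla$ computed from $\tilde\theta$ are comparable to their true values. Proposition 7 at $\tilde\theta$ and (27) bound the two conditional risks by

$$C\big(\Lambda^{-2\beta}+|\tilde\theta-\theta|^2\big)\qquad\text{and}\qquad C\big(\Lambda_\nabla^{-2\beta}+|\tilde\theta-\theta|^2\big).$$

The complementary event has probability $O(\log^2N/N)$, and the loss is bounded. Finally, (5) and (6) imply $\Lambda^{-2\beta},\Lambda_\nabla^{-2\beta}\gtrsim N^{-1+c}$ for some $c>0$. All remaining terms are therefore absorbed. ∎
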